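# CERTIFYING ROBUSTNESS BY BETTING ON TANGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized smoothing certificate depends on an unknown score distribution, so it must be verified from samples. The paper *Certifying Robustness by Betting* does this sequentially. For the mean, mean–variance and discretized-CDF certificates it gives payoffs whose betting products are e-processes, and it validates each payoff by a separate calculation. We prove the same result, for the same payoffs, stakes and nulls, from one inequality: a concave function lies below its tangents. The key observation is that the mean–variance payoff is built from a tangent to the square root, evaluated at a squared deviation. The moment calculation then disappears, and one endpoint condition replaces the separate support arguments. The same inequality covers the multiclass hard-label test.

## 1 INTRODUCTION

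Randomized smoothing bounds a model's average score near an input in terms of the score distribution at that input. Each sample from that distribution costs a forward pass, so one would like to stop as soon as the evidence suffices. Anonymous (2026), henceforth CRB, bet against the hypothesis that the certificate fails and certify when the capital reaches $1/\alpha$.

Their main result is that, for three certificates, this capital is an e-process, so false certification has probability at most $\alpha$ under any stopping rule. CRB state it as their Proposition 1 together with the three witness constructions of their § 4, and prove it in their §§ A.1–A.4. We collect it as Prop. 1 below.

This note has three parts. (i) *One witness inequality*: we derive the validity of all three witnesses from a rule with a one-line proof (§ 4). (ii) *Multiclass tests*: we apply the same rule to the hard-label test, which CRB justify separately through an information projection (§ 5). (iii) *Fewer constraints*: we obtain a mean–variance witness whose center and scale can be chosen freely (§ 6).

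The proof assumes no result of CRB and includes the maximal inequality it needs. The original proof is already elementary, and the gain here is that fewer arguments and less algebra are required.

## 2 RELATED WORK

**Smoothing certificates.** The mean, CDF and variance certificates come from Cohen et al. (2019), Kumar et al. (2020) and Schuchardt et al. (2023). Zhang et al. (2020) write a mean certificate as a maximum of affine functions. Voráček (2024) and Cullen et al. (2026) certify hard-label means sequentially. All the witnesses in § 3 are taken from CRB, whose proof is the only earlier one we know for the variance and CDF cases. The tangent argument for the CDF certificate is also theirs. Our contribution is to show that it proves the variance case as well.

**Betting and variational formulas.** The stopping argument is due to Ville (1939), and the bet on a bounded mean is standard (Waudby-Smith & Ramdas, 2024). Shekhar & Ramdas (2021) obtain predictable witnesses from variational formulas. E-backtesting uses the fact that variance is the smallest expected squared deviation (Wang et al., 2022; Ramdas & Wang, 2025, § 16.3). We combine that fact with the tangent bound for the square root, which is the arithmetic–geometric mean inequality.

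**Convex nulls.** Larsson et al. (2026) describe the e-variables for hypotheses given by moment constraints. Clerico (2026) and Zhao (2026) build e-processes from the support function of a convex set of means. To apply these results to CRB's explicit witnesses, one must still bound the support function in the witness's direction. That is the inequality proved here, so they do not provide a shorter route.

## 3 CERTIFICATES, NULLS AND WITNESSES

Fix a normalized radius $\rho\ge0$, a threshold $\tau\in(0,1)$, a level $\alpha\in(0,1)$, and a grid $0=b_0<\dots<b_K=1$ with $\Delta_i=b_i-b_{i-1}$. With $\Phi$ the standard normal CDF, put

$$\kappa=\sqrt{e^{\rho^2}-1},\qquad T_\rho(p)=\Phi\big(\Phi^{-1}(p)+\rho\big),$$

where endpoint values are defined by continuity. The map $T_\rho$ is the distortion of Wang (2000).

For a score $X$ with law $P$ on $[0,1]$, write $M_P$ for its mean, $V_P$ for its variance, and $F_{P,i}=P(X\le b_i)$. The Neyman–Pearson (NP), variance (VC) and CDF certificates are

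$$
\begin{aligned}
\mathrm{Cert}_{\rm NP}(P)&=\Phi\big(\Phi^{-1}(M_P)-\rho\big),\\
\mathrm{Cert}_{\rm VC}(P)&=M_P-\kappa\sqrt{V_P},\\
\mathrm{Cert}_{\rm CDF}(P)&=b_{K-1}-\sum_{i=1}^{K-1}\Delta_iT_\rho(F_{P,i}).
\end{aligned}
$$

The *bad null* is $H_j=\{P:\mathrm{Cert}_j(P)\le\tau\}$. A false certification is a rejection of $H_j$ when it holds.

**Witnesses.** Take $m\in\mathbb R$ and $v>0$ with $m-\kappa\sqrt v\ge\tau$, and set $\beta=\kappa/(2\sqrt v)$. Take also $q_1,\dots,q_{K-1}\in(0,1)$. The three *witnesses* are

$$u^{\rm NP}(x)=x-T_\rho(\tau),\tag{1}$$

$$u^{\rm VC}(x)=x-m-\beta\{(x-m)^2-v\},\tag{2}$$

$$u^{\rm CDF}(x)=b_{K-1}-\tau-\sum_{i=1}^{K-1}\Delta_i\Big[T_\rho(q_i)+T_\rho'(q_i)\big(\mathbf 1\{x\le b_i\}-q_i\big)\Big].\tag{3}$$

These are CRB's functions with their abbreviations substituted. Formula (2) is their $D-Y(x)$, where $D=\beta v-m-\beta m^2$ and $Y(x)=\beta x^2-(1+2\beta m)x$. Formula (3) is their $d-\sum_iw_i\mathbf 1\{x\le b_i\}$, where $w_i=\Delta_iT'_\rho(q_i)$ and $d$ collects the constant terms. We do not need their further restrictions $0<m<1$ and $v\le m(1-m)$.

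**Stakes.** A stake $\lambda\ge0$ is *admissible* for $u$ if

$$1+\lambda u(0)\ge0\quad\text{and}\quad1+\lambda u(1)\ge0.\tag{4}$$

CRB require $1+\lambda u\ge0$ on all of $[0,1]$, so every stake they allow is admissible. This includes the neutral choice $\lambda=0$.

## 4 ANYTIME VALIDITY FROM ONE INEQUALITY

Let the scores $X_t\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, which may carry side information. Let $P_t$ be the conditional law of $X_t$ given $\mathcal F_{t-1}$. A choice for round $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable. An *e-process* is a nonnegative adapted process whose mean under the null is at most one at every bounded stopping time.

CRB assume that each $P_t$ has the mean, variance and grid-CDF values of one law in $H_j$. This implies $P_t\in H_j$, which is all we assume.

**Proposition 1** (Anytime-valid certification; CRB). *Fix $j\in\{\mathrm{NP},\mathrm{VC},\mathrm{CDF}\}$. For each $t$, let $u_t$ be the corresponding witness with predictable parameters, and let $\lambda_t$ be a predictable admissible stake. Define*

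$$\mathcal K_0=1,\qquad \mathcal K_t=\prod_{s=1}^t\{1+\lambda_su_s(X_s)\}.$$

*If $P_t\in H_j$ almost surely for every $t$, then:*

*(i) $\mathbb E_{P_t}u_t\le0$, and $1+\lambda_tu_t\ge0$ on $[0,1]$;*

*(ii) $(\mathcal K_t)$ is a nonnegative supermartingale, and $\mathbb E\mathcal K_S\le1$ for every stopping time $S$, where $\mathcal K_\infty=\liminf_t\mathcal K_t$;*

*(iii) $\mathbb P(\sup_t\mathcal K_t\ge1/\alpha)\le\alpha$.*

*Parts (ii) and (iii) also hold for any other predictable bounded witnesses and predictable nonnegative stakes that satisfy (i).*

The last sentence is CRB's general bounded-witness construction. The proof rests on the following rule.

**Proposition 2** (Tangent rule). *Let $a,y_1,\dots,y_n$ be bounded measurable functions of an observation. Let $\psi_i$ be concave on an interval containing the range of $y_i$, and let $\ell_i$ be a tangent line of $\psi_i$. Then every law $P$ satisfies*

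$$\mathbb E_P\Big[a-\sum_i\ell_i(y_i)\Big]\le\mathbb E_Pa-\sum_i\psi_i(\mathbb E_Py_i).$$

*Proof.* Since $\ell_i$ is affine and lies above $\psi_i$, we have $\mathbb E_P\ell_i(y_i)=\ell_i(\mathbb E_Py_i)\ge\psi_i(\mathbb E_Py_i)$. □

*Proof of Prop. 1.* We use two concave functions. One is the square root. The other is $T_\rho$, which is increasing and concave on $[0,1]$ because it is continuous and $T_\rho'(\Phi(z))=e^{-\rho z-\rho^2/2}$ is positive and nonincreasing in $z$. Condition on the past, so that the parameters are constants, and write $P=P_t\in H_j$.

**NP.** No tangent is needed, since $M_P=T_\rho(\mathrm{Cert}_{\rm NP}(P))\le T_\rho(\tau)$.

**VC.** The tangent of $y\mapsto\kappa\sqrt y$ at $v$ is $\ell(y)=\kappa\sqrt v+\beta(y-v)$. The constraint $m-\kappa\sqrt v\ge\tau$ says exactly that $u^{\rm VC}(x)\le x-\tau-\ell\big((x-m)^2\big)$. By Prop. 2 and $\mathbb E_P(X-m)^2\ge V_P$,

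$$\mathbb E_Pu^{\rm VC}\le M_P-\tau-\kappa\sqrt{\mathbb E_P(X-m)^2}\le\mathrm{Cert}_{\rm VC}(P)-\tau\le0.\tag{5}$$

**CDF.** Apply Prop. 2 to (3), with $a=b_{K-1}-\tau$, $y_i=\mathbf 1\{x\le b_i\}$ and $\psi_i=\Delta_iT_\rho$. It gives $\mathbb E_Pu^{\rm CDF}\le\mathrm{Cert}_{\rm CDF}(P)-\tau\le0$.

**Support.** The witnesses (1) and (3) are nondecreasing and (2) is concave, so each is smallest at $0$ or $1$. Hence (4) gives $1+\lambda u\ge0$ throughout $[0,1]$. This proves (i).

**Error control.** From here on we use only (i). It gives $\mathcal K_t\ge0$ and

$$\mathbb E[\mathcal K_t\mid\mathcal F_{t-1}]=\mathcal K_{t-1}(1+\lambda_t\mathbb E_{P_t}u_t)\le\mathcal K_{t-1},$$

so $\mathbb E\mathcal K_n\le1$ for all $n$. For a stopping time $S$, the stakes $\lambda_t\mathbf 1\{S\ge t\}$ are again predictable and satisfy (i). Their capital at time $n$ is $\mathcal K_{\min(S,n)}$, which therefore has mean at most one. Fatou's lemma gives (ii).

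For (iii), take $0<c<1/\alpha$ and let $S$ be the first time that $\mathcal K_t\ge c$. Then

$$c\,\mathbb P\big(\sup_t\mathcal K_t\ge1/\alpha\big)\le c\,\mathbb P(S<\infty)\le\mathbb E\mathcal K_S\le1.$$

Let $c\uparrow1/\alpha$. □

The passage from bounded stopping times to (iii) works for every e-process. In particular, it covers CRB's fixed convex mixtures of capitals, which are e-processes by linearity.

**Futility.** CRB's two futility guarantees follow by their own arguments. Abstaining early can only shrink the certification event, so (iii) still bounds its probability. Suppose further that we abstain for futility only when an upper confidence bound on the certificate is at most $\tau$, and that these bounds hold simultaneously with probability at least $1-\beta_{\rm f}$. If the certificate exceeds $\tau$, such an abstention requires a bound to fail, so it has probability at most $\beta_{\rm f}$.

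## 5 MULTICLASS CERTIFICATION

Now each observation is a vector $\mathbf x$ in the probability simplex, with mean $\boldsymbol\mu$, and a target class $A$ is fixed in advance. For each competitor $B$, CRB test one of two pairwise nulls $H_B$.

**Margin nulls.** Here the law of the scalar $(1+x_A-x_B)/2$ belongs to $H_j$ with $\tau=1/2$. Prop. 1 applies with the filtration of the full vectors. The parameters may therefore be fitted to the past of any pair, as in CRB's shared-bottleneck designs.

**Two-mean null.** The sharper hard-label test has the null $\mu_A\le T_{2\rho}(\mu_B)$. Let $\ell$ be the tangent of $T_{2\rho}$ at any $b\in(0,1)$, and set

$$u(\mathbf x)=x_A-\ell(x_B),\qquad0\le\lambda\le1/\ell(1).\tag{6}$$

Under the null, Prop. 2 gives $\mathbb Eu\le\mu_A-T_{2\rho}(\mu_B)\le0$. The factor $1+\lambda u$ is nonnegative because $u\ge-\ell(1)$. The error-control step did not use that observations are scalar, so predictable choices of $b$ and $\lambda$ give an e-process. CRB's projected likelihood ratio is one such bet (§ A).

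**Proposition 3** (Multiclass validity; CRB). *Run an e-process for each $H_B$, and certify once every one of them has reached $1/\alpha$. If some $H_B$ holds, the probability of ever certifying is at most $\alpha$.*

*Proof.* Certification requires the process for that $B$ to reach $1/\alpha$, which has probability at most $\alpha$ by § 4. □

This is the intersection–union argument of Berger (1982), used here as in CRB.

## 6 COMPARISON WITH THE ORIGINAL PROOF

| Step | CRB | This note |
|---|---|---|
| NP mean | Monotonicity (§ A.2) | The same |
| VC mean | Turn the null into a bound on $M_P-m$, expand the expected witness, substitute, and complete a square (§ A.3) | Prop. 2 and $\mathbb E_P(X-m)^2\ge V_P$ |
| CDF mean | Two derivatives of $T_\rho$, tangent bounds, and a linearized null (§ A.4) | One derivative and Prop. 2 |
| Support | Two normalizations, three checks, a rescaled stake, and a degenerate case (§§ A.1–A.4) | One endpoint condition |
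| Stopping | Ville's inequality, cited | The classical proof, included |

**A variance witness without a boundary constraint.** The chain (5) shows that

$$\tilde u(x)=x-\tau-\kappa\,\frac{(x-m)^2+v}{2\sqrt v}$$

has nonpositive mean on $H_{\rm VC}$ for every $m\in\mathbb R$ and $v>0$. Moreover $\tilde u-u^{\rm VC}=m-\kappa\sqrt v-\tau$. So $\tilde u$ equals CRB's witness when their constraint is tight, exceeds it when the constraint is slack, and stays valid when the constraint fails.

**Concavity is necessary.** Take $K=2$, $b_1=1/2$ and $p,q_1\in(0,1)$. Let $P$ put mass $p$ at $0$ and the rest at $1$, and set $\tau=\{1-T_\rho(p)\}/2$. Then $P\in H_{\rm CDF}$ and

$$2\,\mathbb E_Pu^{\rm CDF}=T_\rho(p)-T_\rho(q_1)-T'_\rho(q_1)(p-q_1).$$

Prop. 1(i) thus implies that $T_\rho$ lies below all its tangents. Any proof of the result establishes this fact, at least implicitly.

## 7 CONCLUSION

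CRB's variance, CDF and two-mean tests are instances of one construction. Each null bounds a mean by concave functions of other means, and replacing those functions by predictable tangents gives a payoff with nonpositive expectation. An endpoint check and Ville's stopping argument then give the full anytime guarantee.

## REFERENCES

Anonymous. Certifying robustness by betting. Submission to ICLR 2027, 2026.

Roger L. Berger. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24(4):295–300, 1982.

Eugenio Clerico. Sequential testing of conditionally constrained hypotheses. arXiv:2606.06769, 2026.

Jeremy Cohen, Elan Rosenfeld, and Zico Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

Andrew C. Cullen, Paul Montague, and Benjamin I. P. Rubinstein. Halt fast! Early stopping for certified robustness. arXiv:2606.27694, 2026.

Aounon Kumar, Alexander Levine, Soheil Feizi, and Tom Goldstein. Certifying confidence via randomized smoothing. In *NeurIPS*, 2020.

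Martin Larsson, Aaditya Ramdas, and Johannes Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974, version of February 2026.

Aaditya Ramdas and Ruodu Wang. Hypothesis testing with e-values. *Foundations and Trends in Statistics*, 1(1–2):1–390, 2025.

Jan Schuchardt, Tom Wollschläger, Aleksandar Bojchevski, and Stephan Günnemann. Localized randomized smoothing for collective robustness certification. In *ICLR*, 2023.

Shubhanshu Shekhar and Aaditya Ramdas. Nonparametric two-sample testing by betting. arXiv:2112.09162, 2021.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Václav Voráček. Treatment of statistical estimation problems in randomized smoothing for adversarial robustness. In *NeurIPS*, 2024.

Qiuqi Wang, Ruodu Wang, and Johanna Ziegel. E-backtesting. arXiv:2209.00991, 2022.

Shaun S. Wang. A class of distortion operators for pricing financial and insurance risks. *Journal of Risk and Insurance*, 67(1):15–36, 2000.

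Ian Waudby-Smith and Aaditya Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society Series B*, 86(1):1–27, 2024.

Dinghuai Zhang, Mao Ye, Chengyue Gong, Zhanxing Zhu, and Qiang Liu. Black-box certification with randomized smoothing: A functional optimization based framework. arXiv:2002.09169, 2020.

Jinze Zhao. From approachability residuals to anytime-valid evidence: The online convex geometry of testing by betting. arXiv:2608.09450, 2026.

## A THE PROJECTED HARD-LABEL FACTOR IS A TANGENT BET

Write $T=T_{2\rho}$, and merge all classes other than $A$ and $B$ into one class $O$. CRB (§ I.3.1) start from a positive working law $(\nu_A,\nu_B,\nu_O)$. They bet nothing unless $\nu_A>T(\nu_B)$. In that case they choose a positive boundary law $\mathbf p=(T(b),\,b,\,1-T(b)-b)$ and use the factor

$$e(\mathbf x)=f_Ax_A+f_Bx_B+f_Ox_O,\qquad f_k=\nu_k/p_k.$$

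With $s=T'(b)>0$, their equation (31) for $b$ reads $f_B-f_O=-s(f_A-f_O)$.

Put $\lambda=f_A-f_O$, so that $e(\mathbf x)=f_O+\lambda(x_A-sx_B)$. Subtracting $e(\mathbf p)=1$ gives

$$e(\mathbf x)-1=\lambda\{x_A-T(b)-s(x_B-b)\}=\lambda\{x_A-\ell(x_B)\}.$$

It remains to check the stake range in (6). At the vertex $x_B=1$ we have $1-\lambda\ell(1)=f_B>0$, which gives the upper bound. If $\lambda<0$, then $f_A<f_O<f_B$. These ratios average to one under $\mathbf p$, so $f_A<1<f_B$. Hence $\nu_A<T(b)<T(\nu_B)$, a contradiction. □

This identification is about as long as CRB's own argument for the factor. Its advantage is that the form (6) is valid for every $b$, even when the projection equation is solved only approximately.

## B LIMITATIONS

As in CRB, the result concerns tests of the nulls $H_j$. That the certificates lower-bound the perturbed score is established in the earlier work cited in § 2 and is not used in the proof. We do not revisit CRB's appendix results on efficiency (their Propositions 5–7) or their experiments.
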